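\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Block minimal bases $\ell$-ifications via cokernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\ell$-ification replaces a matrix polynomial by one of degree $\ell$ with the same finite elementary divisors. Dopico, P\'erez and Van Dooren proved that every block minimal bases matrix polynomial of degree $\ell$ is an $\ell$-ification of an explicit matrix polynomial, and a strong one when the minimal bases involved have constant row degrees. We give a short proof of this theorem over an arbitrary field. It consists in observing that the cokernels of the two matrix polynomials are quotients of one free module by the same submodule, and it needs neither unimodular embeddings nor block elimination. We also simplify the proofs of the two results that accompany the theorem: the construction of strong $\ell$-ifications of any $m\times n$ matrix polynomial of grade $d>\ell$ when $\ell$ divides $md$ or $nd$, and, for constant row degrees, the recovery of minimal indices, minimal bases and eigenvectors. Only the classical theory of the Smith form and Forney's basic facts on minimal bases are used without proof.
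\end{abstract}

\noindent{\small\textbf{Key words.} matrix polynomial, strong $\ell$-ification, dual minimal bases, minimal indices, cokernel

\noindent\textbf{AMS subject classifications.} 15A18, 15A21, 15A22, 15A54, 65F15}

\section{Introduction}\label{sec:intro}

Minimal bases are the polynomial bases of a rational vector space whose degrees are as small as possible. They have long been a standard tool in linear systems theory \cite{Forney,Kailath}, and more recently they have been used to lower the degree of polynomial eigenvalue problems. The aim there is to replace an $m\times n$ matrix polynomial of grade $d$ by a larger one of degree $\ell<d$ from which its eigenstructure can be read. For $\ell=1$ this is the classical process of linearization \cite{GLR}. The general notion, called \emph{strong $\ell$-ification}, is due to De Ter\'an, Dopico and Mackey \cite{IndexSum}, who gave a construction for $\ell$ dividing $d$. De Ter\'an, Dopico and Van Dooren \cite{DDV} then covered the case in which $\ell$ divides $md$ or $nd$.

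Dopico, P\'erez and Van Dooren \cite{DPV}, extending their work with Lawrence on pencils \cite{DLPV}, placed these and many other constructions in a single family, the \emph{block minimal bases matrix polynomials}. Their main theorem \cite[Theorem 4.2]{DPV} identifies a matrix polynomial of which a given member of the family is an $\ell$-ification, and shows that the $\ell$-ification is strong if the row degrees are constant. They complement it with a construction for a prescribed matrix polynomial and with recovery rules.

Our purpose is to give simpler proofs of these results, with no additional hypotheses. First, we prove the main theorem by comparing two cokernels. This replaces the construction and the multiplication of unimodular block matrices by the chain of equivalences \eqref{eq:chain} below. Second, we obtain the construction from a closed formula for the dual minimal bases and from the choice of a solution of least degree. The proof in \cite{DPV} rests instead on the general existence theorem for dual minimal bases \cite{Zigzag} and on the theory of full-Sylvester-rank matrices \cite{VD}. Third, we read all the recovery rules from one bijection between null vectors. The classical ideas behind each argument are credited where they are used.

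Sections \ref{sec:def} and \ref{sec:minimal} fix the terminology and contain the only lemma needed for the main theorem. That theorem is proved in Section \ref{sec:main}, where we also compare the proof with earlier ones. Section \ref{sec:construct} deals with the construction, and Section \ref{sec:recovery} with recovery.

\section{Definitions, notation, and the Smith form}\label{sec:def}

Let $\FF$ be any field, let $\overline{\FF}$ be its algebraic closure, and put $R=\FF[\lambda]$. Matrix polynomials are matrices over $R$, and we usually omit the argument $\lambda$. We set $\deg 0=-\infty$. A matrix polynomial $P$ has \emph{grade} $d$ if $\deg P\le d$, and then $\rev_dP:=\lambda^dP(1/\lambda)$. A square matrix is \emph{unimodular} if it is invertible over $R$. Two matrices $A$ and $B$ are \emph{unimodularly equivalent} if $UAV=B$ with $U$ and $V$ unimodular. Throughout, $\ell,m,n$ are positive integers.

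\begin{definition}[\cite{IndexSum,DPV}]
Let $L$ have degree $\ell$ and let $P$ have grade $d$. We call $L$ an \emph{$\ell$-ification} of $P$ if it is unimodularly equivalent to $I_s\oplus P$ for some $s\ge0$. The $\ell$-ification is \emph{strong} if $\rev_\ell L$ is also an $\ell$-ification of $\rev_dP$.
\end{definition}

We regard $A\in R^{p\times q}$ as a map $R^q\to R^p$. Thus $\ker A$ and $\im A$ consist of \emph{polynomial} vectors, and $\coker A$ is the $R$-module $R^p/\im A$. The following is textbook material \cite[Chapter 3]{Jacobson}.

\begin{theorem}\label{thm:smith}
A matrix $A\in R^{p\times q}$ of rank $r$ is unimodularly equivalent to its Smith form $\diag(f_1,\dots,f_r)\oplus0$, where $f_1\mid\dots\mid f_r$ are monic. The isomorphism class of
$\coker A\cong R^{p-r}\oplus\bigoplus_iR/(f_i)$
determines $p-r$ and the nonconstant $f_i$.
\end{theorem}

We use it through two immediate consequences.
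\begin{itemize}
\item[(S1)] Matrices of the same size with isomorphic cokernels have the same Smith form, so they are unimodularly equivalent.
\item[(S2)] If $A(\lambda_0)$ has full row rank for every $\lambda_0\in\overline{\FF}$, then $A$ has Smith form $[\,I\ \ 0\,]$, so it has a polynomial right inverse.
\end{itemize}

\section{Minimal bases and their duals}\label{sec:minimal}

A \emph{minimal basis} of a subspace of $\FF(\lambda)^q$ is a basis of polynomial vectors whose sum of degrees is least. The degrees do not depend on the minimal basis chosen \cite{Forney}, and are called the \emph{minimal indices}. The right (left) minimal bases and indices of a matrix polynomial are those of its right (left) null space over $\FF(\lambda)$. A matrix is itself called a minimal basis when its rows are a minimal basis of their span.

For a matrix polynomial $K$ without zero rows, let $K_\infty$ be the constant matrix whose $i$th row is the leading coefficient of the $i$th row of $K$.

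\begin{theorem}[Forney \cite{Forney}; see {\cite[Theorem 2.2]{DLPV}}]\label{thm:forney}
$K$ is a minimal basis if and only if $K_\infty$ and all the matrices $K(\lambda_0)$, $\lambda_0\in\overline{\FF}$, have full row rank.
\end{theorem}

\begin{definition}
Minimal bases $K\in R^{s\times(s+t)}$ and $N\in R^{t\times(s+t)}$ are \emph{dual} if $KN^T=0$. We say that the pair $(K,N)$ has \emph{type $(\ell,e)$} if every row of $K$ has degree $\ell$ and every row of $N$ has degree $e$.
\end{definition}

We allow $s=0$. In that case $K$ is empty, $N$ is constant and nonsingular, and $e=0$. By Theorem \ref{thm:forney}, dual minimal bases satisfy
\begin{equation}\label{eq:pair}
KN^T=0,\qquad \rank K(\lambda_0)=s\quad\text{and}\quad \rank N(\lambda_0)=t\quad\text{for all }\lambda_0\in\overline{\FF}.
\end{equation}
The next lemma is a standard consequence of these conditions.

\begin{lemma}\label{lem:exact}
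Let $K\in R^{s\times(s+t)}$ and $N\in R^{t\times(s+t)}$ satisfy \eqref{eq:pair}. Then $K$ and $N$ are onto, $K^T$ and $N^T$ have polynomial left inverses, and
\[
\ker N=\im K^T,\qquad \ker K=\im N^T .
\]
\end{lemma}

\begin{proof}
By (S2), $KA=I$ for some polynomial $A$. Hence $K$ is onto and $A^TK^T=I$. The $s$ independent columns of $K^T$ lie in the null space of $N$ over $\FF(\lambda)$, which has dimension $s$. So every $x\in\ker N$ equals $K^Ty$ for a rational vector $y$, and $y=A^Tx$ is polynomial. The other claims follow by exchanging $K$ and $N$.
\end{proof}

\section{Block minimal bases matrix polynomials are $\ell$-ifications}\label{sec:main}

Let $(K_1,N_1)$ and $(K_2,N_2)$ be pairs of dual minimal bases, with
\[
K_1\in R^{m_1\times(n+m_1)},\quad N_1\in R^{n\times(n+m_1)},\quad
K_2\in R^{m_2\times(m+m_2)},\quad N_2\in R^{m\times(m+m_2)},
\]
and let $M\in R^{(m+m_2)\times(n+m_1)}$. One of $K_1$, $K_2$ may be empty. Put
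\begin{equation}\label{eq:LQ}
\LL=\begin{bmatrix}M&K_2^T\\K_1&0\end{bmatrix},\qquad Q=N_2MN_1^T .
\end{equation}

\begin{definition}[{\cite[Definition 4.1]{DPV}}]
If $M$ has grade $\ell$ and each nonempty $K_i$ has degree $\ell$, then $\LL$ is a \emph{block minimal bases matrix polynomial} of degree $\ell$. It is \emph{strong} if, moreover, $(K_1,N_1)$ and $(K_2,N_2)$ have types $(\ell,\epsilon)$ and $(\ell,\eta)$ for some $\epsilon,\eta\ge0$.
\end{definition}

The row degrees of $N_i$ are the right minimal indices of $K_i$, so being strong does not depend on the choice of the dual bases. We can now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem 4.2]{DPV}}]\label{thm:main}
Let $\LL$ and $Q$ be as in \eqref{eq:LQ}, with $\LL$ a block minimal bases matrix polynomial of degree $\ell$.
\begin{enumerate}
\item[\rm(a)] $\LL$ is an $\ell$-ification of $Q$.
\item[\rm(b)] If $\LL$ is strong, then it is a strong $\ell$-ification of $Q$, taken with grade $\ell+\deg N_1+\deg N_2$.
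\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).} Map the free module $R^{m+m_2}$ to $\coker\LL$ and to $\coker Q$ by
\[
\alpha(u)=\begin{bmatrix}u\\0\end{bmatrix}+\im\LL,\qquad \beta(u)=N_2u+\im Q .
\]
We apply Lemma \ref{lem:exact}. Since $K_1$ is onto, the lower block of any vector can be cancelled by an element of $\im\LL$, so $\alpha$ is onto. Since $N_2$ is onto, so is $\beta$. The two maps have the same kernel:
\begin{equation}\label{eq:chain}
\begin{aligned}
\alpha(u)=0&\iff u\in M(\ker K_1)+\im K_2^T\\
&\iff u\in M(\im N_1^T)+\ker N_2\iff N_2u\in\im Q .
\end{aligned}
\end{equation}
Therefore $\coker\LL\cong\coker Q\cong\coker(I_{m_1+m_2}\oplus Q)$. As $\LL$ and $I_{m_1+m_2}\oplus Q$ have the same size, they are unimodularly equivalent by (S1).

\textbf{Part (b).} The argument above used only \eqref{eq:pair}. If $(K,N)$ has type $(\ell,e)$, then $(\rev_\ell K,\rev_eN)$ satisfies \eqref{eq:pair} too. Indeed, the product is still zero, $\rev_\ell K$ takes the value $K_\infty$ at $0$ and $\lambda_0^\ell K(1/\lambda_0)$ at $\lambda_0\ne0$, and likewise for $N$. So the argument applies to $\rev_\ell\LL$, which has degree $\ell$ because $\LL(0)\neq0$, and shows that it is an $\ell$-ification of
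\[
(\rev_\eta N_2)(\rev_\ell M)(\rev_\epsilon N_1)^T=\rev_{\ell+\epsilon+\eta}Q.\qedhere
\]
\end{proof}

\subsection{Previous works related to this proof}

\begin{itemize}
\item[(i)] \textbf{Unimodular embeddings.} The proof of part (a) in \cite{DPV} follows the one for pencils in \cite[Theorem 3.3]{DLPV} and has four stages. The matrices $K_i$ and $N_i^T$ are completed to unimodular matrices \cite[Lemma 2.9]{DLPV}. The completions are corrected so that they become inverse to each other \cite[Theorem 2.10]{DLPV}. Multiplication by them takes $\LL$ to a $3\times3$ block antitriangular form. Two further unimodular matrices clear the remaining blocks \cite[Lemma 2.13]{DLPV}. The later extension to rational matrices \cite[Theorem 3.2]{BlockFull} takes the same route. Here these stages are replaced by Lemma \ref{lem:exact}, the chain \eqref{eq:chain} and (S1). We do not obtain formulas for the unimodular transformations, which the theorem does not ask for. The reduction of (b) to (a) is that of \cite{DLPV,DPV}, except that we need not know that the reversed pairs are minimal bases.

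\item[(ii)] \textbf{Rosenbrock system matrices.} Dopico, Marcaida, Quintana and Van Dooren \cite{Rosenbrock} give short proofs for several families of linearizations, including block Kronecker pencils, by taking the Schur complement of a unimodular submatrix. They point out that a linearization need not contain a suitable submatrix. The proof above does not require one.

\item[(iii)] \textbf{Saddle point systems and modules.} The elimination in \eqref{eq:chain} is the null space method for saddle point systems \cite[Section 6]{BGL}, carried out over $R$ instead of a field. Comparing matrix polynomials through their quotient modules is classical in systems theory, notably in the work of Fuhrmann \cite{Fuhrmann}. Our observation is that these two ideas together give Theorem \ref{thm:main} at once.
\end{itemize}

\section{Constructing strong $\ell$-ifications of a prescribed matrix polynomial}\label{sec:construct}

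Let $P\in R^{m\times n}$ have grade $d>\ell$. As in \cite[Section 5]{DPV}, Theorem \ref{thm:main} reduces the construction of a strong $\ell$-ification of $P$ to two steps.
\begin{description}
\item[Step 1.] Find dual minimal bases $(K_1,N_1)$ and $(K_2,N_2)$, with sizes as in Section \ref{sec:main}, of types $(\ell,\epsilon)$ and $(\ell,\eta)$, where $\epsilon+\eta=d-\ell$.
\item[Step 2.] Find $M$ of grade $\ell$ such that $N_2MN_1^T=P$.
\end{description}
Since $\epsilon+\eta>0$, the matrices $K_1$ and $K_2$ in Step 1 cannot both be empty.

\subsection{Step 1: a closed formula}

The next lemma is a special case of \cite[Theorem 6.1]{Zigzag}, and the matrices in its proof are modelled on the zigzag matrices of that paper. For constant row degrees they can be written down and checked directly.

\begin{lemma}\label{lem:zigzag}
Let $t\ge1$ and $s,e\ge0$ be integers with $s\ell=te$. Then there are dual minimal bases $K\in R^{s\times(s+t)}$ and $N\in R^{t\times(s+t)}$ of type $(\ell,e)$.
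\end{lemma}

\begin{proof}
If $e=0$, take $K$ empty and $N=I_t$. Otherwise, sort the $s+t$ numbers
\[
0,\qquad \ell,2\ell,\dots,(s-1)\ell,\qquad e,2e,\dots,(t-1)e,\qquad s\ell=te,
\]
keeping repetitions, into a list $p_1\le\dots\le p_{s+t}$. Let $a_i$ be the position given to $i\ell$ and $b_j$ the position given to $je$. Then
\[
1=a_0<\dots<a_s=s+t,\qquad 1=b_0<\dots<b_t=s+t,
\]
and each position other than $1$ and $s+t$ belongs to exactly one of these two sequences. Define the entries
\[
K_{ic}=\lambda^{p_c-(i-1)\ell}\quad(a_{i-1}\le c\le a_i),\qquad
N_{jc}=(-1)^c\lambda^{je-p_c}\quad(b_{j-1}\le c\le b_j),
\]
and let all other entries be zero.

Row $i$ of $K$ has degree $\ell$. It begins with $1$ in column $a_{i-1}$ and ends with $\lambda^\ell$ in column $a_i$. So the rows of $K(\lambda_0)$ begin in distinct columns and the rows of $K_\infty$ end in distinct columns. By Theorem \ref{thm:forney}, $K$ is a minimal basis. The same holds for $N$, whose rows have degree $e$, begin with $\pm\lambda^e$ and end with $\pm1$.

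Suppose that the intervals $[a_{i-1},a_i]$ and $[b_{j-1},b_j]$ meet, in $[u,v]$ say. If $u=v$, this position would belong to both sequences and differ from $1$ and $s+t$. A position strictly between $u$ and $v$ would belong to neither. Hence $v=u+1$, and the two products $K_{ic}N_{jc}=(-1)^c\lambda^{je-(i-1)\ell}$, for $c=u,u+1$, cancel. Thus $KN^T=0$.
\end{proof}

\begin{example}
For $\ell=t=3$ and $e=s=2$ the list is $0,2,3,4,6$, and
\[
K=\begin{bmatrix}1&\lambda^2&\lambda^3&0&0\\0&0&1&\lambda&\lambda^3\end{bmatrix},\qquad
N=\begin{bmatrix}-\lambda^2&1&0&0&0\\0&\lambda^2&-\lambda&1&0\\0&0&0&\lambda^2&-1\end{bmatrix}.
\]
\end{example}

\subsection{Step 2: solutions of least degree}

Step 2 can be carried out for every choice of bases in Step 1, not only for those just built. If $(K,N)$ has type $(\ell,e)$, then $K_\infty^T$ and $N_\infty^T$ have full column rank, so
\begin{equation}\label{eq:degree}
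\deg(K^Ty)=\ell+\deg y,\qquad \deg(N^Th)=e+\deg h
\end{equation}
for all polynomial vectors $y$ and $h$. The following lemma plays the role of \cite[Lemma 5.2]{DPV}. In place of convolution matrices, its proof uses the cancellation of leading coefficients familiar from row reduction \cite[Section 6.3]{Kailath}.

\begin{lemma}\label{lem:solve}
Let $(K,N)$ be dual minimal bases of type $(\ell,e)$, let $b\ge\ell$, and let $g\in R^t$ have grade $b+e$. Then $Nx=g$ has a solution $x_0$ of grade $b$. Its solutions of grade $b$ are the vectors $x_0+K^Ty$ with $y$ of grade $b-\ell$, and each solution determines $y$.
\end{lemma}

\begin{proof}
The coefficient of $\lambda^{\ell+e}$ in $NK^T=0$ gives $N_\infty K_\infty^T=0$. By their ranks, the columns of $K_\infty^T$ span the null space of $N_\infty$.

Since $N$ is onto, $Nx=g$ has polynomial solutions. Let $x_0$ be one of least degree $c$, and suppose that $c>b$. Then $g$ has no term in $\lambda^{c+e}$, so $N_\infty$ annihilates the leading coefficient of $x_0$, which therefore equals $K_\infty^Tw$ for a constant vector $w$. But then $x_0-\lambda^{c-\ell}K^Tw$ is a solution of smaller degree, a contradiction. The description of all solutions follows from $\ker N=\im K^T$ and \eqref{eq:degree}.
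\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem 5.4]{DPV}}]\label{thm:construct}
Let $P\in R^{m\times n}$ have grade $d>\ell$, and let $(K_1,N_1)$ and $(K_2,N_2)$ be any pairs as in Step 1.
\begin{enumerate}
\item[\rm(a)] The equation $N_2B=P$ has a solution $B_0$ of grade $\ell+\epsilon$. The map $M\mapsto MN_1^T$, from $(m+m_2)\times(n+m_1)$ matrices of grade $\ell$ to $(m+m_2)\times n$ matrices of grade $\ell+\epsilon$, has an $\FF$-linear right inverse $S$.
\item[\rm(b)] For any such $B_0$ and $S$, the solutions of grade $\ell$ of $N_2MN_1^T=P$ are exactly
\[
M=S(B_0+K_2^TX)+YK_1,
\]
where $X\in R^{m_2\times n}$ has grade $\epsilon$ and $Y\in\FF^{(m+m_2)\times m_1}$. They form an affine space over $\FF$ of dimension $m_2n(\epsilon+1)+m_1(m+m_2)$.
\item[\rm(c)] For each solution $M$, the matrix $\LL$ in \eqref{eq:LQ} is a strong $\ell$-ification of $P$. If $\deg P=d$, then $\deg M=\ell$.
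\end{enumerate}
\end{theorem}

\begin{proof}
A matrix $M$ of grade $\ell$ is a solution if and only if
\[
N_2B=P\quad\text{and}\quad N_1M^T=B^T
\]
for some $B$ of grade $\ell+\epsilon$. Apply Lemma \ref{lem:solve} column by column, with $b=\ell+\epsilon$ to the first equation and with $b=\ell$ to the second. This gives (a), and it gives the general solutions $B=B_0+K_2^TX$ and $M=S(B)+YK_1$. Since $M$ determines $B$, and hence $X$ and $Y$, the dimension is the number of coefficients in $X$ and $Y$. This proves (b). Part (c) follows from Theorem \ref{thm:main}(b) and from $\deg P\le\eta+\deg M+\epsilon$.
\end{proof}

\begin{remark}
The dimension in (b) is positive, so there are infinitely many solutions when $\FF$ is infinite. Over $\mathbb{R}$ or $\mathbb{C}$, choosing $B_0$ and $S(B)$ of minimum norm yields the parametrization given in \cite{DPV}.
\end{remark}

\begin{corollary}\label{cor:exist}
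Let $d>\ell$, and let $\epsilon,\eta\ge0$ be integers with $\epsilon+\eta=d-\ell$, $\ell\mid n\epsilon$ and $\ell\mid m\eta$. Then every $P\in R^{m\times n}$ of grade $d$, regular or singular, has a strong $\ell$-ification \eqref{eq:LQ} with pairs of types $(\ell,\epsilon)$ and $(\ell,\eta)$. Such integers exist whenever $\ell$ divides $md$ or $nd$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:zigzag} provides the pairs, with $m_1=n\epsilon/\ell$ and $m_2=m\eta/\ell$, and Theorem \ref{thm:construct} provides $M$. Take $(\epsilon,\eta)=(0,d-\ell)$ if $\ell\mid md$, and $(\epsilon,\eta)=(d-\ell,0)$ if $\ell\mid nd$.
\end{proof}

\section{Recovery of minimal indices, minimal bases and eigenvectors}\label{sec:recovery}

The elimination that compared the cokernels of $\LL$ and $Q$ also compares their kernels. Let $\widehat K_1$ and $\widehat N_2$ be any polynomial left inverses of $N_1^T$ and $K_2^T$, respectively, and put
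\[
E=\begin{bmatrix}N_1^T\\-\widehat N_2MN_1^T\end{bmatrix},\qquad
G=\begin{bmatrix}\widehat K_1&0\end{bmatrix}.
\]
These matrices, and the degree estimate in the next proof, come from \cite[Section 6]{DPV}. The simplification lies in matching all the null vectors at the outset. Minimality is then transferred by its definition, and Forney's criterion does not have to be verified.

\begin{theorem}[cf.\ {\cite[Section 6]{DPV}}]\label{thm:recovery}
Let $\LL$ in \eqref{eq:LQ} be a strong block minimal bases matrix polynomial of degree $\ell$, with $\epsilon=\deg N_1$ and $\eta=\deg N_2$.
\begin{enumerate}
\item[\rm(a)] Multiplication by $E$ is a bijection from the right minimal bases of $Q$ to those of $\LL$. Its inverse is multiplication by $G$.
\item[\rm(b)] The right minimal indices of $\LL$ are those of $Q$ increased by $\epsilon$. The left minimal indices of $\LL$ are those of $Q$ increased by $\eta$.
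\item[\rm(c)] For each $\lambda_0\in\overline{\FF}$, the matrix $E(\lambda_0)$ maps the right null space of $Q(\lambda_0)$ bijectively onto that of $\LL(\lambda_0)$, with inverse $G(\lambda_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z=\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]$ be a polynomial vector. By Lemma \ref{lem:exact}, $\LL z=0$ if and only if
\[
x=N_1^Th\quad\text{and}\quad K_2^Ty=-MN_1^Th
\]
for some polynomial $h$, which must be $\widehat K_1x=Gz$. As $\im K_2^T=\ker N_2$, the second equation can be solved for $y$ exactly when $Qh=0$, and its only solution is then $y=-\widehat N_2MN_1^Th$. So $E$ and $G$ are inverse bijections between $\ker Q$ and $\ker\LL$. The conclusions of Lemma \ref{lem:exact} also hold for the constant matrices $K_i(\lambda_0)$ and $N_i(\lambda_0)$, by counting dimensions, so the same argument proves (c).

For $z=Eh\in\ker\LL$, formula \eqref{eq:degree} gives $\ell+\deg y=\deg(Mx)\le\ell+\deg x$. Hence
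\[
\deg z=\deg x=\epsilon+\deg h .
\]
Clearing denominators shows that $E$ and $G$ are also inverse isomorphisms between the null spaces over $\FF(\lambda)$. They therefore match the polynomial bases of these spaces, and $E$ adds $\epsilon$ to the degree of every vector. So they match the bases with least sum of degrees. This proves (a) and the first half of (b). For the second half, apply the result to $\LL^T$ and $Q^T$, which have the form \eqref{eq:LQ} with $M^T$ in place of $M$ and the two pairs exchanged.
\end{proof}

\begin{remark}
When $Q$ is regular, part (c) recovers the right eigenvectors for finite eigenvalues. Its proof uses only \eqref{eq:pair}, so it applies to the reversed blocks at $\lambda_0=0$, and this recovers the eigenvectors for the eigenvalue $\infty$ of $Q$, taken with grade $\ell+\epsilon+\eta$. Left minimal bases and left eigenvectors are obtained by transposition.
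\end{remark}

\section{Conclusions}

We have derived the block minimal bases $\ell$-ification theorem from two properties of dual minimal bases: each of them is onto, and its kernel is the image of the transpose of the other. These properties identify the cokernel of $\LL$ with that of $Q$. When the row degrees are constant they also hold at infinity. This makes the $\ell$-ification strong, allows the degree of $M$ to be lowered to $\ell$, and makes the shifts of the minimal indices uniform.

\end{document}
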